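# RWBT: REPLICATE-WEIGHTED BELLMAN TESTING FOR MINIMAX TURN-LEVEL ADVANTAGE ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Turn-level critics guide language model agents through the advantages they induce. The main theorem of DCGPO bounds the mean-squared advantage error of a categorical critic at rate $N^{-1/4}$ in the number of transitions. We determine the optimal rate under the same structural assumptions, up to a factor $\log^3(2H)$, where $H$ is the effective horizon. We also allow $K$ independent continuations per transition. In a deterministic environment, these are just $K$ candidate next turns. For a critic class $\mathcal P$ and coverage coefficient $C\ge2$, the optimal error relative to the squared return range is
$$\min\Big\{\frac1H,\ \frac{C\log|\mathcal P|}{N}\Big(1+\frac H{K^2}\Big)\Big\}.$$
Candidate turns therefore reduce the horizon cost quadratically, and $\sqrt H$ of them remove it. We also obtain the rate for $1\le C<2$. The lower bound holds for finite classes that are exactly Bellman complete.

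## 1 INTRODUCTION

Actor–critic methods for multi-turn agents treat a whole response as one action and learn its advantage from bootstrapped targets (Zhou et al., 2024). DCGPO (Anonymous, 2027) does this with a categorical critic. Its guarantee assumes a finite Bellman-complete class and coverage of the evaluated policy. That guarantee has no accompanying lower bound. It also uses one next turn per transition, although the agent generates several candidates at every context.

We propose Replicate-Weighted Bellman Testing (RWBT), which uses half of the candidates to measure the noise at a transition and the other half to test the Bellman equation. The table compares bounds on the advantage error divided by $H^2$. Here $\ell=\log|\mathcal P|/N$, and constants and logarithms are omitted.

| Result | Bound |
|---|---|
| DCGPO, Theorems 1 and 2 | $H(C\ell^{1/2}+C^{1/2}\ell^{1/4})$ |
| Obtainable from earlier tools (Appendix A) | $CH\ell$ |
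| RWBT (Theorem 2) | $C\ell\,(1+H/K^2)$ |
| Lower bound for $C\ge2$ (Theorem 3) | $\min\{1/H,\ C\ell\,(1+H/K^2)\}$ |

The closest work is Xi and Xie (2026). For policy optimization, they separate offline data from unrestricted resampling by a factor $H$. We study the advantage function of a fixed policy and find the rate at every resampling budget $K$, jointly with coverage and class size. We make three contributions:

- First, we prove an upper bound whose horizon term decays as $K^{-2}$. It requires no model of the variance or density ratio.
- Second, we prove a lower bound that matches for all $N$, $K$ and $C$, up to $\log^3(2H)$. The case $K=1$ is the statistical problem posed by DCGPO's theorem.
- Third, we construct a small finite class that is exactly closed under many long-horizon evaluation operators at once. This lets the lower bound use the original assumptions.

## 2 PRELIMINARIES

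**Turn-Level MDP** Write $s=(x,a)$ for a context and a turn. Fix a policy $\pi$, rewards in $[0,1]$ and a discount $\gamma\in(0,1)$, and put $H=1/(1-\gamma)$. Let $d$ be the normalized discounted occupancy of $\pi$, and let $A^\pi(x,a)=Q^\pi(x,a)-\mathbb E_{a'\sim\pi}Q^\pi(x,a')$. The loss of an estimate is
$$\mathcal L(\hat A)=\mathbb E_d(\hat A-A^\pi)^2 .$$
A categorical critic $p\in\mathcal P$ has mean $q_p$ and induces the advantage $q_p(x,a)-\mathbb E_{a'\sim\pi}q_p(x,a')$.

**Continuations** An observation consists of a pair $s\sim\nu$ and $K$ conditionally independent one-step continuations $(r_k,s_k')$, with next turns drawn from $\pi$. We have $N$ observations and $d\le C\nu$. The case $K=1$ is DCGPO's data model. If rewards and transitions are deterministic, the continuations differ only in the next turn, so an observation costs one environment interaction for any $K$.

## 3 A PRELIMINARY STUDY OF REPEATED CONTINUATIONS

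Averaging $K$ targets divides their variance by $K$. The following informal example explains why a gain of $K^2$ is possible.

Scale returns to $[0,1]$. A *slow* pair ends the episode with probability about $1/H$, so a small error in its Bellman equation accumulates for $H$ turns. Its targets have little noise. The data may also contain *decoy* pairs, which look the same to every critic but end the episode with a larger probability $\xi$.

With one continuation, decoys with constant $\xi$ hide the slow pairs. With $K$ continuations, a decoy with $\xi\gg1/K$ reveals its own noise and can be downweighted. The remaining decoys have averaged targets of variance $\xi/K\lesssim K^{-2}$.

## 4 METHOD

### 4.1 Replicate-Weighted Bellman Testing

Let $\mathcal F=\{q_p/H:p\in\mathcal P,\ q_p\le H\}$ and $n=\lfloor K/2\rfloor$. For $f\in\mathcal F$ and one observation, define
$$D_k=f(s)-r_k/H-\gamma f(s'_k),\qquad Y=2+\sum_{k\le n}D_k^2,\qquad \bar D=\frac1{K-n}\sum_{k>n}D_k .$$
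The *statistics of $f$*, indexed by $g,g'\in\mathcal F$, are
$$X^{g}=\frac{(f-g)(s)\,\bar D}{|f-g|(s)+Y/K^2},\qquad X^{g,g'}=\frac{\operatorname{sign}((f-g)(s))\,|f-g'|(s)\,\bar D}{Y}.\tag{1}$$
All of them lie in $[-1,1]$. With $X_i$ the value on observation $i$, RWBT selects
$$\hat f\in\arg\min_{f\in\mathcal F}\ \max_{X\text{ a statistic of }f}\ \max_{0\le\lambda\le1/2}\ \sum_{i=1}^N\log(1+\lambda X_i).\tag{2}$$
It returns a critic $\hat p$ with mean $H\hat f$. It needs neither $C$ nor a confidence level.

### 4.2 Optimal Advantage Error

Define
$$\Gamma(\ell)=C\ell+\min\Big\{\frac{CH\ell}{K^2},\ \frac{\sqrt{C(C-1)\ell}}{K}\Big\},\qquad \Psi(\ell)=\min\{1/H,\ \Gamma(\ell)\}.$$

**Theorem 1 (Minimax Turn-Level Advantage Error; Informal)** *Under Assumptions 1–4, RWBT has loss $O\big(H^2\Gamma(\log(2|\mathcal P|/\delta)/N)\big)$ with probability at least $1-\delta$. Over classes of size at most $M$, where $\log M\gtrsim\log^3(2H)$, the minimax loss is $H^2\Psi(\log M/N)$ up to a factor $O(\log^3(2H))$.*

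The term $1/H$ is attained by estimating every advantage as zero. Appendices B and C give the formal statements and proofs.

## 5 CONCLUSIONS

With one continuation and $C\ge2$, advantage estimation pays a nearly linear horizon factor beyond the return scale, even with an exactly complete categorical class. Unexecuted candidate turns reduce this factor quadratically. For $K\le\sqrt H$, a dataset with $K$ candidates per transition is worth about $K^2$ times as many single-candidate transitions.

## A RELATED WORK

**Evaluation under Bellman completeness.** DCGPO extends the scalar analysis of Zhou et al. (2024). Minimax residual methods attain normalized squared Bellman error $O(\ell)$ (Antos et al., 2008; Chen and Jiang, 2019), and Ollivier (2018) relates advantage error to a Dirichlet form. Together, these ideas give the bound $CH\ell$, which we do not claim as new. Pairwise Bellman tests appear in Xie and Jiang (2021) and van der Laan et al. (2026). The latter use differences of candidates as test functions. The score in (2) is a one-sided empirical likelihood (Owen, 1988).

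**Variance and repeated sampling.** Estimating weights from replicates is classical (Carroll and Cline, 1988), and Min et al. (2021) use variance weights in linear MDPs. Xi and Xie (2026) combine variance-normalized residuals with a total-variance inequality descending from Sobel (1982). We use the same combination, but advantage estimation needs the variance weighted by the squared value error. We bound it with the convex function from the Bellman-function proof of Carleson embedding (Nazarov and Treil, 1996).

**Lower bounds.** Hiding relevant states among irrelevant ones follows Foster et al. (2022), and hiding an exit rate follows Xi and Xie (2026). The latter obtain a complete two-function class through the maximum in the optimality operator. For a fixed policy, such a class incurs no horizon cost (Appendix D). Our replacement uses deterministic coin tossing (Cole and Vishkin, 1986) in the style of locally consistent parsing (Mehlhorn et al., 1997).

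## B UPPER BOUND FOR TURN-LEVEL ADVANTAGE ESTIMATION

### B.1 Notation and Assumptions

The letter $c$ denotes a positive universal constant that may change between lines. Let $Pg(s)=\mathbb E[g(s')\mid s]$. The definition of $d$ gives
$$\gamma\,\mathbb E_dPg\le\mathbb E_dg\qquad\text{for all }g\ge0.\tag{3}$$

**Assumption 1 (Support)** *Rewards lie in $[0,1]$. The atoms are $0=z_1<\dots<z_J=R$, with $R\ge H$. The projection $\Phi$ splits a point mass between its neighboring atoms so as to preserve its mean.*

**Assumption 2 (Completeness)** *The class $\mathcal P$ is a nonempty finite set of maps from pairs to distributions on the atoms. For each $p\in\mathcal P$, it contains $s\mapsto\mathbb E[\sum_jp_j(s')\Phi\delta_{r+\gamma z_j}\mid s]$.*

**Assumption 3 (Coverage)** *$d\le C\nu$.*

**Assumption 4 (Sampling)** *The class is fixed in advance, and the data are $N$ independent observations as in Section 2.*

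For $K=1$, these are DCGPO's assumptions without its prescription of a fitting algorithm.

In this appendix, put $Q=Q^\pi/H$ and $\mathcal Tf=\mathbb E[r\mid s]/H+\gamma Pf$. The projection preserves means, and $\mathcal T$ preserves the range $[0,1]$, so $\mathcal T\mathcal F\subseteq\mathcal F$. The iterates $\mathcal T^k(q_p/H)$ lie in a finite set and converge uniformly to $Q$, so $Q\in\mathcal F$.

For any $f$ with values in $[0,1]$, write
$$e=f-Q,\qquad b=f-\mathcal Tf=e-\gamma Pe,\qquad t=\mathbb E[D_1^2\mid s],\qquad \mathcal E=\mathbb E_d|eb|.$$
The quantities $|e|$, $|b|$ and $t$ are at most one. If $\hat A$ is the advantage induced by $Hf$, then $\mathcal L(\hat A)=H^2\,\mathbb E_d\operatorname{Var}(e\mid x)$.

### B.2 From Bellman Residuals to Advantage Error

**Lemma 1 (Energy Inequalities)** *Every $f$ with values in $[0,1]$ satisfies*
$$\mathbb E_d\operatorname{Var}(e\mid x)\le2\mathcal E,\qquad \mathbb E_de^2\le2H\mathcal E,\qquad \mathbb E_d[e^2t]\le49\,\mathcal E .$$

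*Proof.* Let $\bar e(x)=\mathbb E_{a\sim\pi}e(x,a)$. We have $2eb\ge e^2-(e-b)^2$ and $(Pe)^2\le P\bar e^2$. Hence (3) gives
$$2\mathcal E\ge\mathbb E_d[e^2-\gamma^2(Pe)^2]\ge\mathbb E_de^2-\gamma\mathbb E_d\bar e^2.\tag{4}$$
Since $0\le\mathbb E_d\bar e^2\le\mathbb E_de^2$, the first two claims follow.

For the third, draw $s\sim d$ and one continuation. Set
$$y=r/H+\gamma Q(s'),\qquad u=\gamma e(s'),\qquad \beta=\frac{e(s)}{1+Q(s)}.$$
Then $y\in[0,1]$, $\mathbb E[y\mid s]=Q$ and $\mathbb E[u\mid s]=e-b$. By (3) and (4), $\mathbb E\operatorname{Var}(u\mid s)\le2\mathcal E$.

Because $1+y\ge\gamma(1+Q(s'))$, inequality (3) also gives
$$\mathbb E\frac{u^2}{1+y}\le\gamma\,\mathbb E\frac{e(s')^2}{1+Q(s')}\le\mathbb E[\beta e].$$
Expanding the square, we obtain
$$\mathbb E\frac{(u-\beta(1+y))^2}{1+y}\le\mathbb E[\beta e-2\beta(e-b)+\beta e]=2\mathbb E[\beta b]\le2\mathcal E.$$
Thus $\mathbb E\operatorname{Var}(\beta y-u\mid s)\le4\mathcal E$. Now use the identity
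$$e\,(y+u)=(1+Q)(\beta y-u)+(1+f)u,$$
where $e,Q,f$ are evaluated at $s$. It yields $\mathbb E[e^2\operatorname{Var}(y+u\mid s)]\le8(4\mathcal E+2\mathcal E)$. Finally, $t=\operatorname{Var}(y+u\mid s)+b^2$ and $e^2b^2\le|eb|$. □

### B.3 From Replicates to Weighted Bellman Tests

**Lemma 2 (Replicate Weights)** *Condition on $s$ and let $W=2+Kt$. Then $Y$ and $\bar D$ are independent, $\mathbb E\bar D=b$, and $\mathbb E\bar D^2\le b^2+2t/K$. For every $a\ge0$,*
$$\mathbb E\frac1{a+Y}\ge\frac1{a+W},\qquad \mathbb E\frac1{(a+Y)^2}\le\frac9{(a+W)^2}.$$

*Proof.* The variables $Y$ and $\bar D$ use disjoint continuations, and $\bar D$ averages at least $K/2$ of them. This proves the first sentence. The first displayed inequality follows from Jensen's inequality and $\mathbb EY\le W$.

For the second, let $Z_k=D_k^2$ for $k\le n$, and add two independent copies $Z_{n+1},Z_{n+2}$. The total $S=\sum_{k\le n+2}Z_k$ is at most $Y$. By exchangeability, with $0/0=0$,
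$$t^2\,\mathbb EY^{-2}=\mathbb E\frac{Z_{n+1}Z_{n+2}}{Y^2}\le\mathbb E\frac{Z_{n+1}Z_{n+2}}{S^2}\le\frac1{(n+1)(n+2)}\le\frac4{K^2}.$$
So $Kt\,\|(a+Y)^{-1}\|_2\le2$. Also $(a+2)\|(a+Y)^{-1}\|_2\le1$, because $Y\ge2$. Add these inequalities and square. □

**Lemma 3 (Selection)** *Let $\Lambda=\log(6|\mathcal P|^3/\delta)$ and $\ell=\Lambda/N$. With probability at least $1-\delta$, the population mean $\mu$ and second moment $v$ of every statistic of $\hat f$ satisfy*
$$\mu\le\max\{\sqrt{48\ell v},\ 24\ell\}.$$

*Proof.* Each statistic of $Q$ has mean zero by Lemma 2. For such a statistic, each of the inequalities
$$\sum_iX_i\le\sqrt{2Nv\Lambda}+\Lambda,\qquad \sum_iX_i^2\ge Nv/2-\Lambda$$
fails with probability at most $e^{-\Lambda}$. The first is Bernstein's inequality. The second follows from Markov's inequality and $\mathbb Ee^{-X^2}\le1-v/2$. When both hold, the bound $\log(1+x)\le x-x^2/4$ for $|x|\le1/2$ gives, for all $\lambda\in[0,1/2]$,
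$$\sum_i\log(1+\lambda X_i)\le\lambda\sqrt{2Nv\Lambda}-\lambda^2Nv/8+\Lambda\le5\Lambda.$$

Next fix any statistic of any $f\in\mathcal F$, and take $\lambda=\min\{1/2,\sqrt{3\ell/v}\}$. For $x\ge-1/2$ we have $(1+x)^{-1}\le1-x+2x^2$. Applying Markov's inequality to $\prod_i(1+\lambda X_i)^{-1}$ shows that, except with probability $e^{-\Lambda}$,
$$\sum_i\log(1+\lambda X_i)\ge N(\lambda\mu-2\lambda^2v)-\Lambda.$$

There are at most $6|\mathcal P|^3$ failure events. Outside them, the score of $\hat f$ is at most that of $Q$, hence at most $5\Lambda$. Its statistics therefore satisfy $\mu\le2\lambda v+6\ell/\lambda$. The right side equals $\sqrt{48\ell v}$ if $v\ge12\ell$, and is at most $24\ell$ otherwise. □

### B.4 The Turn-Level Advantage Bound

**Theorem 2 (Advantage Bound for RWBT)** *Suppose Assumptions 1–4 hold. Let $\delta\in(0,1)$ and $\ell=\log(6|\mathcal P|^3/\delta)/N$. With probability at least $1-\delta$, the critic returned by RWBT and its induced advantage satisfy*
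$$\mathcal L(\hat A)\le cH^2\,\Gamma(\ell),\qquad \mathbb E_d(q_{\hat p}-Q^\pi)^2\le cH^3\,\Gamma(\ell).$$

*Proof.* Assume the event of Lemma 3 and take $f=\hat f$. By Lemma 1, it suffices to show $\mathcal E\le c\Gamma(\ell)$. We treat the two branches of the minimum in turn.

*First branch.* Let $B=|b|+W/K^2$ and $m_1=\mathbb E_\nu[b^2/B]$. Consider $X^g$ with $g=\mathcal Tf$. Apply Lemma 2 with $a=K^2|b|$, and note that $b^2+2t/K\le2B$. This gives $\mu\ge m_1$ and $v\le18m_1$. Lemma 3 then implies
$$m_1\le864\,\ell.\tag{5}$$
Since $B=|b|+2/K^2+t/K$, Lemma 1 gives $\mathbb E_d[e^2B]\le(50+4H/K^2)\mathcal E$. By Cauchy–Schwarz and coverage, $\mathcal E^2\le\mathbb E_d[e^2B]\cdot Cm_1$. Therefore
$$\mathcal E\le864\,C\ell\,(50+4H/K^2).\tag{6}$$

*Second branch.* Let $m_2=\mathbb E_\nu[|eb|/W]$. Consider $X^{g,g'}$ with $g=\mathcal Tf$ and $g'=Q$. Lemma 2 gives $\mu\ge m_2$ and
$$v\le\tfrac92m_2+\mathbb E_\nu\frac{18e^2t}{KW^2}.$$
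Because $W^2\ge\max\{4,8Kt\}$, the last integrand is at most both $\frac92e^2t$ and $3/K^2$. Integrate the first bound against $d/C$. Integrate the second against the nonnegative measure $\nu-d/C$, whose mass is $(C-1)/C$. By Lemma 1,
$$v\le5m_2+\frac{221\,\mathcal E}C+\frac{3(C-1)}{CK^2}.$$
Substitute this into Lemma 3 and absorb the term $\sqrt{\ell m_2}$ by the arithmetic–geometric mean inequality:
$$Cm_2\le c\Big(C\ell+\sqrt{C\ell\mathcal E}+\sqrt{C(C-1)\ell}/K\Big).$$

On $\{Kt\le1\}$ we have $W\le3$, so this set contributes at most $3Cm_2$ to $\mathcal E$. On its complement, $B\le|b|+3t$. By Cauchy–Schwarz and Lemma 1, the complement contributes at most $\sqrt{148\,\mathcal E\cdot Cm_1}$. Add the two contributions, use (5), and absorb $\sqrt{C\ell\mathcal E}$ to get
$$\mathcal E\le c\Big(C\ell+\sqrt{C(C-1)\ell}/K\Big).$$
Together with (6), this proves the theorem. □

## C LOWER BOUND UNDER EXACT COMPLETENESS

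An estimator receives the data, the class and all numerical parameters. It may be randomized and may output any function $\hat A$. We consider two settings:

- **(S)** The environment may be stochastic, and $\pi$ is known.
- **(D)** The environment is deterministic, and $\pi$ is observed only through the data.

### C.1 From Labelled Chains to MDPs

A *hard family of mass $\rho$* is a collection of Markov chains indexed by $\theta\in\{\pm1\}^m$ on a common finite set of labelled nodes. Each chain has deterministic rewards in $[0,1]$, an occupancy $d_\theta$ and a sampling law $\nu_\theta$. The chains share a finite class $\mathcal G$ of functions into $[0,H]$. We require four properties.

1. Each chain starts at an entry node $\mathrm{in}_{j,\sigma}$, for $j\le m$ and $\sigma=\pm1$, with probability $\rho/(2m)$ each. Otherwise it starts at the entry node $\mathrm{in}_0$. Entry nodes have unique labels and no incoming transitions.
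2. Members of $\mathcal G$ depend only on labels, $\mathcal G$ is closed under every chain's Bellman operator, and $d_\theta\le C\nu_\theta$.
3. The value of $\mathrm{in}_{j,\sigma}$ is $H(1+\sigma\theta_j\varphi)/2$, where $\varphi\ge1/6$.
4. A *labelled observation* records the label and reward of a node drawn from $\nu_\theta$, and the labels of $K$ independent successors. Flipping one coordinate of $\theta$ changes the law of $N$ labelled observations by at most $1/10$ in total variation.

**Lemma 4 (Reduction)** *Suppose a hard family of mass $\rho$ exists. In either setting, every estimator has loss at least $\rho H/720$ with probability at least $1/4$ on some finite instance satisfying Assumptions 1–4, with $J=2$ and $|\mathcal P|=|\mathcal G|$.*

*Proof.* Make $n_0$ copies of each node. Every draw of a node is followed by an independent uniform draw of its copy. Name the copies within each label by a uniformly random bijection. Create a start context $x_j$ for each $0\le j\le m$, at which $\pi$ chooses uniformly among the copies of the corresponding entry nodes.

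In (S), every other copy is a context with a single action.

In (D), all copies are actions. Action $u$ pays its node's reward and leads to a private context $x_u$, where $\pi$ draws a successor of $u$. Name the private contexts by an independent uniform bijection. To sample a pair, draw its action from $\nu_\theta$. An entry action receives its start context. Any other action receives the private context of a uniform copy of a predecessor node. This node is drawn from its conditional law under the occupancy, or is arbitrary if the action has zero occupancy.

In both settings, coverage and Bellman closure carry over. Represent $q\in\mathcal G$ by the distribution $(1-q/R,\,q/R)$ on $\{0,R\}$. A distribution on two atoms is determined by its mean, so Assumption 2 holds. The class does not depend on $\theta$ or on the naming, and neither does the policy in (S).

The data involve at most $N(K+2)$ copies. For large $n_0$, these are distinct except with probability $1/20$. When they are distinct, the observed names are uniformly distributed distinct names compatible with the labels. Averaged over namings, the data are thus within $1/20$ in total variation of a $\theta$-independent randomization of the labelled observations. The data laws of neighboring $\theta$ are therefore within $1/5$.

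Let $\hat\theta_j$ be the sign of the average of $\sigma\hat A(x_j,a)$ over $a\sim\pi(\cdot\mid x_j)$. For uniform $\theta$, each $\hat\theta_j$ is wrong with probability at least $2/5$. Hence at least $m/5$ signs are wrong with probability at least $1/4$.

The context $x_j$ has occupancy $\rho/(mH)$ and true advantages $\sigma\theta_j\varphi H/2$. By Jensen's inequality, each wrong sign contributes at least $\rho H/(144m)$ to the loss. Some fixed $\theta$ and naming therefore give the claim. □

### C.2 A Small Sketch That Forgets Exactly

Closure under two Bellman operators requires closure under all their compositions. At a slow node, these compositions generate all discounted sums of signs. The next lemma approximates those sums with few states.

For a sign sequence $\omega=(\omega_i)_{i\le0}$, let $F(\omega)=\sum_{i\le0}\alpha^{-i}\omega_i$. Write $\omega\vartheta$ for the sequence with the sign $\vartheta$ appended, so that $F(\omega\vartheta)=\vartheta+\alpha F(\omega)$.

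**Lemma 5 (Sketch)** *Let $\alpha=1-1/h$, where $2\le h\le2^w$ and $w$ is an integer. There is a map $z$ from sign sequences onto a set $\mathcal Z$ with $\log|\mathcal Z|\le cw^3$ such that:*

*(a) $z(\omega\vartheta)=\tau_\vartheta(z(\omega))$ for two maps $\tau_{\pm1}:\mathcal Z\to\mathcal Z$;*

*(b) $z(\omega)$ depends only on the last $L\le100wh$ signs;*

*(c) $z(\omega)=z(\omega')$ implies $\omega_0=\omega'_0$ and $|F(\omega)-F(\omega')|\le16wh2^{-w}$.*

*Proof.* A *signal* is a map from $\mathbb Z$ to the grid of $2^w$ equally spaced points from $-1$ to $1$. Encode the grid points by $w$ bits. A *piece* is a maximal interval on which the signal is constant, and a *break* is the boundary between two adjacent pieces.

*Smoothing.* For an integer $g\ge1$, define an operator $S_g$ as follows. A break is *eligible* if both of its pieces have length at most $g$. Color each break by the first bit position at which its two values differ, together with that bit of the right-hand value. There are $2w$ colors, and consecutive breaks have different colors.

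Process the colors in a fixed order. Select each eligible break of the current color unless a neighboring break is already selected. Then no two selected breaks are consecutive, and each eligible break is selected or has a selected neighbor. At each selected break, merge the two pieces by replacing their values with the $\alpha^{-i}$-weighted average, rounded to the nearest grid point with ties downward.

The operator commutes with shifts and creates no breaks. By induction on $k$, whether the break between $i$ and $i+1$ is selected within the first $k$ colors depends only on the signal on $[i-kg,\,i+kg+1]$. Consequently, the merged interval containing a position, if any, and the output there are determined by the input within distance $3wg$.

Suppose an interval of length $g$ meets at least four pieces. It contains two adjacent interior pieces, and the break between them is eligible. That break or a neighbor is selected, so $S_g$ reduces the number of pieces meeting the interval.

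*The cascade.* Extend $\omega$ arbitrarily to a signal $u^0$. Apply $S_g$ three times for each $g=2,4,\dots,2^{\lceil\log_2h\rceil}$. Write the results as $u^k=S_{g_k}u^{k-1}$ for $1\le k\le k_*$, where $k_*\le3w$, and put $g_{k_*+1}=g_{k_*}$.

By induction on the scale, every interval of length $g$ meets at most six pieces before the three applications of $S_g$, and at most three afterward. In particular, every interval of length $g_{k+1}$ meets at most six pieces of $u^k$.

Let $n_k=3wg_k$ and $\Delta_k=n_1+\dots+n_k$, so that $\Delta_0=0$, $n_k\le6wh$ and $\Delta_{k_*}\le36wh$. Define $z(\omega)$ to be the list of restrictions of $u^k$ to
$$I_k=[-\Delta_k-2n_{k+1},\,-\Delta_k],\qquad 0\le k\le k_*.$$
Each of these $O(w)$ windows has $O(w)$ pieces, and each piece is described by $O(w)$ bits. This proves the size bound.

Window $k$ depends only on $u^0$ on $[-2\Delta_k-2n_{k+1},\,0]$. So the extension is irrelevant, and (b) holds. When a sign is appended, the new entry of window $k$ is determined by the updated window $k-1$. This proves (a).

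*Accuracy.* Window $0$ contains $\omega_0$. Let $F_k=\sum_{i\le-\Delta_k}\alpha^{-i}u^k_i$, so that $F_0=F$. Then
$$F_{k-1}-F_k=\sum_{-\Delta_k<i\le-\Delta_{k-1}}\alpha^{-i}u_i^{k-1}+\sum_{i\le-\Delta_k}\alpha^{-i}(u_i^{k-1}-u_i^k).$$
Window $k-1$ determines the first sum. It also determines the contribution to the second sum from the merged interval containing $-\Delta_k$, if there is one. All other merged intervals contribute only rounding errors, which total at most $h2^{1-w}$.

The last window determines $F_{k_*}$ to within $h\alpha^{6wh}\le h2^{1-w}$. So $z(\omega)$ determines $F(\omega)$ to within $(3w+1)h2^{1-w}\le8wh2^{-w}$, which proves (c). □

### C.3 Two Hard Families

Both families have absorbing nodes $\oplus,\ominus,\circ$ with rewards $1,0,\frac12$. The node $\mathrm{in}_0$ pays $\frac12$ and moves to $\circ$. Labels are distinct unless stated otherwise.

**Lemma 6 (Unseen Entries)** *There is a hard family with $|\mathcal G|=2^m$ and $\rho=\min\{1,\ mCH/(10N)\}$.*

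*Proof.* If $\sigma\theta_j=1$, let $\mathrm{in}_{j,\sigma}$ pay $1$ and move to $\oplus$. Otherwise, let it pay $0$ and move to $\ominus$. Then $\varphi=1$.

Let $\mathcal G$ consist of the $2^m$ value functions. They agree on the absorbing nodes, so the Bellman operator of chain $\theta$ sends each of them to the value function of $\theta$.

The occupancy $d$ does not depend on $\theta$. Take $\nu=d/C+(1-1/C)\delta_\circ$. Flipping $\theta_j$ affects only observations at $\mathrm{in}_{j,\pm1}$, whose total probability is $\rho/(mCH)\le1/(10N)$. □

**Lemma 7 (Slow Nodes and Decoys)** *Suppose $C>1$ and $H>4000K^2$. There is a hard family with $\log|\mathcal G|\le cm\log^3H$ and*
$$\frac\rho H\ge c\min\Big\{\frac1H,\ \frac{CHm}{NK^2},\ \frac{\sqrt{C(C-1)m/N}}K\Big\}.$$

*Proof.* Set
$$\kappa=\frac{1000}H,\quad \epsilon=\frac\kappa4,\quad \xi=\frac1{4K},\quad \eta=H^{-4},\quad \alpha=\gamma(1-\kappa),\quad h=\frac1{1-\alpha}.$$
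Then $\eta\le\epsilon$, $\kappa<\xi\le1/4$ and $1000/1001\le\kappa h\le1$. Apply Lemma 5 with $w=\lceil12\log_2H\rceil$.

*Transitions.* Block $j$ has two sides, $\sigma=\pm1$. Each side has four *main* nodes, all with reward $\frac12$. Its slow and decoy nodes share a label. The transition probabilities within a side are as follows.

| From | To slow | To amp | To $\oplus$ (upper sign) or $\ominus$ (lower sign) |
|---|---|---|---|
| in | $1-\kappa$ | $0$ | $(\kappa-\eta)/2$ |
| slow | $1-\kappa$ | $0$ | $(\kappa-\eta\pm\sigma\theta_j\epsilon)/2$ |
| decoy | $1-2\xi+\kappa$ | $\xi-\kappa$ | $(\xi-\eta\pm\sigma\theta_j\epsilon)/2$ |
| amp | $0$ | $1-\kappa$ | $(\kappa-\eta\pm2\sigma\theta_j\epsilon)/2$ |

The remaining probability $\eta$ leads to a *correction node*, specified below.

We use centered values $\phi=2q/H-1$, whose Bellman backup is $(1-\gamma)(2r-1)+\gamma P\phi$. All our functions equal $1,-1,0,0$ at $\oplus,\ominus,\circ,\mathrm{in}_0$, and the backup preserves these values. For a sign sequence $\omega$, define on side $\sigma$
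$$\phi_\omega(\mathrm{slow})=\phi_\omega(\mathrm{decoy})=\tfrac12\phi_\omega(\mathrm{amp})=\sigma\gamma\epsilon F(\omega),\qquad \phi_\omega(\mathrm{in})=\sigma\gamma\epsilon\,(F(\omega)-\omega_0).$$
These values lie in $[-\frac12,\frac12]$. If correction nodes are given value zero, substitution into the table shows that the backup of $\phi_\omega$ equals $\phi_{\omega\theta_j}$ at every main node.

*Exact closure.* Choose a representative sequence $\omega(z)$ for each $z\in\mathcal Z$, using the two constant sequences for their own sketches. At main nodes, put $\phi_z=\phi_{\omega(z)}$.

Correction nodes are private to their block. They are indexed by functions $\psi:\mathcal Z\to[-1,1]$, and we put $\phi_z(\psi)=\psi(z)$. When $\theta_j=\vartheta$, the correction node reached from a main node $v$ is
$$\psi_{v,\vartheta}(z)=\frac{\phi_{\omega(\tau_\vartheta z)}(v)-\phi_{\omega(z)\vartheta}(v)}{\gamma\eta}.$$
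A constant $\psi$ is absorbing and pays $(1+\psi)/2$. A nonconstant $\psi$ pays $\frac12$ and moves to $\gamma^{-1}\psi\circ\tau_\vartheta$. Include every node reachable by these rules under any sequence of signs.

We check that this is well defined. The two sequences in the numerator have the same sketch. By Lemma 5(c), together with $\epsilon h\le1/4$, $H^4\le2^{w/3}$ and $8w\le2^{w/3}$,
$$\|\psi_{v,\vartheta}\|_\infty\le8w2^{-w}H^4\le2^{-w/3}\le e^{-w/5}\le\gamma^L.$$
The last step uses $\gamma\ge e^{-2/H}$ and $L\le wH/10$. By Lemma 5(b), every composition of $L$ maps $\tau_\vartheta$ is constant. So each correction path is absorbed within $L$ moves, all its functions stay in $[-1,1]$, and the node set is finite.

The backup of $\phi_z$ now equals $\phi_{\tau_{\theta_j}z}$ at every node of the block. Let $\mathcal G$ consist of the functions obtained by choosing one $z$ in each block. It is closed under all $2^m$ operators, and $|\mathcal G|\le|\mathcal Z|^m$.

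The sketch of the constant sequence $\theta_j$ is fixed by $\tau_{\theta_j}$, so it gives the true values. Property 3 follows, with $\varphi=\gamma\epsilon(h-1)=\gamma\alpha\kappa h/4\ge1/6$.

*Sampling.* Let $\rho'=\min\{\rho,C-1\}$. Form $\nu_\theta$ from $d_\theta/C$ by adding mass $\nu_1=\rho'/(2mC)$ at each decoy and putting the remainder at $\circ$. This is possible because $2m\nu_1\le1-1/C$. Each slow node has mass $\nu_0\le\rho/(2mC)$.

The two sides of a block send opposite excess flows to $\oplus$ and $\ominus$. Therefore flipping $\theta_j$ changes $\nu_\theta$ only at the correction nodes of block $j$.

*Information.* We bound the squared Hellinger distance $\sum(\sqrt{p_+}-\sqrt{p_-})^2$ between the laws of one labelled observation under $\theta_j=\pm1$. Only two kinds of outcomes have different probabilities.

The first kind involves a correction node of block $j$. These nodes have occupancy at most $\rho\eta/(m\kappa)$, and the main nodes of the block have sampling mass at most $2\rho/(mC)$. Under either law, such outcomes have probability at most
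$$\frac{\rho\eta}{mC}\Big(\frac1\kappa+2K\Big)\le\frac{\rho\epsilon^2}{mC}.$$
They contribute at most twice this amount.

The second kind starts at a shared slow–decoy label of block $j$ and involves no correction node. Fix a side. On the successors $(\mathrm{slow},\mathrm{amp},\oplus,\ominus)$, let
$$\zeta=(1-2\xi,\ \xi-\kappa,\ \xi/4,\ \xi/4),\qquad \langle U,V\rangle=\sum UV/\zeta,$$
and use the product inner product on $K$-tuples. The decoy row dominates $\zeta$ for both signs.

Let $U_\pm$ be the two versions of either the slow row or the decoy row. Their midpoint is symmetric in $\oplus,\ominus$. It is therefore orthogonal to their half-difference, which has squared norm $2\epsilon^2/\xi=8K\epsilon^2$. It follows that
$$\|U_+\|^2=\|U_-\|^2\le\frac1{1-2\xi}+\xi+4\xi\le1+9\xi,\qquad \|U_+\|^2-\langle U_+,U_-\rangle=16K\epsilon^2.$$
By the mean value theorem,
$$\|U_+^{\otimes K}-U_-^{\otimes K}\|^2=2\|U_+\|^{2K}-2\langle U_+,U_-\rangle^K\le32K^2\epsilon^2(1+9\xi)^{K-1}\le320K^2\epsilon^2.$$

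On these outcomes, $p_\pm$ mixes the slow and decoy product measures with weights $\nu_0$ and $\nu_1$, and $p_-\ge\nu_1\zeta^{\otimes K}$. By the triangle inequality, this side contributes at most
$$\sum\frac{(p_+-p_-)^2}{p_-}\le\frac{(\nu_0+\nu_1)^2}{\nu_1}\,320K^2\epsilon^2\le\frac{640\rho^2K^2\epsilon^2}{mC\rho'}.$$
The total squared Hellinger distance is thus at most $1282\rho^2K^2\epsilon^2/(mC\rho')$. Choose
$$\rho_0=\frac{mC}{2\cdot10^5\,NK^2\epsilon^2},\qquad \rho=\min\{1,\ \rho_0,\ \sqrt{(C-1)\rho_0}\}.$$
Then $\rho^2/\rho'\le\rho_0$, so the squared distance is at most $1/(100N)$. Squared Hellinger distance is subadditive over products and dominates squared total variation, which gives Property 4. Substituting $\epsilon=250/H$ gives the stated mass. □

### C.4 The Minimax Rate

**Theorem 3 (Lower Bound)** *There are universal constants $c_1,c_2>0$ with the following property. Let $\gamma\in(0,1)$, $R\ge H$, $C\ge1$ and $N,K\ge1$. Suppose*
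$$m=\Big\lfloor\frac{\log M}{c_2\log^3(2H)}\Big\rfloor\ge1.$$
*In each of the settings (S) and (D), every estimator satisfies*
$$\Pr\{\mathcal L(\hat A)\ge c_1H^2\,\Psi(m/N)\}\ge1/4$$
*on some finite instance of Assumptions 1–4 with $J=2$ and $|\mathcal P|\le M$.*

*Proof.* Take $c_2$ large enough that both families have $|\mathcal G|\le M$. Lemmas 4 and 6 give a loss of at least $cH^2\min\{1/H,Cm/N\}$. If $C=1$ or $H\le4000K^2$, then $\Gamma(m/N)\le4001\,Cm/N$, and this suffices.

Otherwise, apply Lemma 4 to whichever family from Lemmas 6 and 7 has the larger mass. The claim follows from $\min\{a,x+y\}\le\min\{a,x\}+\min\{a,y\}$ for nonnegative $a,x,y$. □

**Corollary 1 (Minimax Rate)** *Under the conditions of Theorem 3, let $\mathfrak R$ be the infimum of the losses that an estimator can guarantee with probability $4/5$ over all instances with $|\mathcal P|\le M$. With $\ell=\log M/N$, in either setting,*
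$$\frac{c\,H^2\Psi(\ell)}{\log^3(2H)}\le\mathfrak R\le c'H^2\Psi(\ell)$$
*for universal $c,c'>0$. For $C\ge2$, we have $\Psi(\ell)=\min\{1/H,\ C\ell(1+H/K^2)\}$.*

*Proof.* The lower bound follows from Theorem 3 and the inequality $\Psi(a\ell)\ge a\Psi(\ell)$ for $0\le a\le1$.

For $f=0$ we have $|b|\le1/H$, so Lemma 1 gives $\mathcal L(0)\le2H$. For the upper bound, use either zero or RWBT, whichever has the smaller guarantee at $\delta=1/5$.

If $C\ge2$, then $\sqrt{C(C-1)\ell}/K$ is at least the geometric mean of $1/H$ and $CH\ell/K^2$. It is therefore at least their minimum and can be dropped from $\Psi$. □

## D SCOPE AND LIMITATIONS

Theorem 2 concerns RWBT, which searches the finite class exhaustively. It does not establish the same rate for cross-entropy fitted iteration. Like DCGPO's theorem, it assumes a fixed policy and independent observations. The candidates must be drawn from the policy being evaluated, before any selection.

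The factor $\log^3(2H)$ in Corollary 1 remains open. Some lower restriction on $M$ is necessary. If $|\mathcal F|=2$, closure and contraction force $\mathcal Tf=Q$. Then $e=b$, and (5) gives normalized loss $O(C\ell)$ even for $K=1$.

The lower bound uses two atoms, which Assumption 1 permits. It does not exclude better rates under completeness on a prescribed finer grid. It also assumes at most $K$ continuations per observation, so it does not apply to uncapped allocations such as that of Xi and Xie (2026).
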